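# Decentralized Errors-in-Variables Identification from a Minimal Number of Jointly Measured Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A linear errors-in-variables system with $n$ outputs and $m$ ARMA inputs is to be identified by agents that measure a few signals each and exchange correlation estimates. The existing convergence theorem requires all $nm+m(m-1)/2$ input-output and input-input pairs to be measured jointly, and gives convergence to a solution of Yule-Walker equations. Let $b$ be the numerator order of the system, and let $p\ge1$ and $q$ be the AR and MA orders of the input; all orders are known. For $b\le2p$ we construct an algorithm that needs only $n+m-1$ suitably chosen pairs. For almost every system, under reachability and activity conditions on links and sensors, all agents converge almost surely to the true parameters with error $O(\sqrt{\log\log t/t})$. For uncorrelated sensor noises, we then find the least number of pairs whose correlations identify almost every system. It is exactly $n+m-1$ if $b\le2p$, of order $nm$ if $b>2p$ and $q<p$, and of order $m(n+m)$ if $b>2p$ and $q\ge p$. In the last two cases, for Gaussian data and sufficiently few pairs, every protocol exchanging $K$ bits has local minimax error of order at least $K^{-1/2}$ near almost every system.

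## I. INTRODUCTION

Large scale systems are commonly monitored by many agents, each of which sees a few signals and communicates with a few neighbors. Consensus schemes let such agents solve global estimation problems without a fusion center. In static regression they can even match the centralized accuracy [3]. Identification of dynamic systems poses a difficulty that consensus does not remove: a correlation can be computed only where both signals are measured.

Stanković, Stanković and Stipanović [1], building on the centralized method of Chen [4], proposed a two-stage algorithm for errors-in-variables systems. Correlation estimates are spread by consensus, and each agent solves modified Yule-Walker equations. Their main result, Theorem 3 of [1], is almost sure convergence to some solution of these equations. Its Assumption A4 requires every pair of inputs, and every input-output pair, to be measured by a common agent. The number of pairs is thus quadratic in the size of the system. The scheme is developed further in [2], where communication noise is also treated.

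Missing pairs have been studied in other fields. Partial mode shapes are merged through shared sensors in vibration analysis [5]. Nonnenmacher, Turaga and Macke [6] use lagged covariances to align latent state models with small overlap. For first order autoregressions in $n$ variables with diagonal noise, Simeon [7] gives coverage conditions for generic local identifiability from two lags, and shows that at most $n(n+1)/6$ pairs may be missing. To our knowledge, the number of pairs needed for the model of [1] has not been determined.

We show that, when the numerator order is at most twice the AR order of the input, A4 can be replaced by a condition that suitable trees satisfy. For almost every system the limit is then the true parameter, and we obtain a rate. The factor two is sharp. For all orders, we find the least number of pairs, exactly below this threshold and up to constant factors above it.

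The algorithm uses the familiar completion of a rank-one matrix along a tree [8], as mode shape merging does. The new elements are the recovery of the whole model from the completed residues, the threshold, and the matching lower bounds.

Section II defines the problem and the algorithm, and Section III proves convergence. Section IV treats minimal measurement structures.

## II. PROBLEM DEFINITION AND ALGORITHM FORMULATION

Let $z$ be the backward shift, let $L[i,j]$ be the real span of $z^i,\dots,z^j$, and write $F^*(z)=F(1/z)^T$. As in [1], the output $y(t)\in\mathbb R^n$ and the input $u(t)\in\mathbb R^m$ form the stationary solution of
$$A(z)y(t)=B(z)u(t),\qquad P(z)u(t)=Q(z)\varepsilon(t).\tag{1}$$
Here $A=\operatorname{diag}\{A_j\}$ and $P=\operatorname{diag}\{P_k\}$. The polynomials $A_j$ and $P_k$ have constant term one, degrees at most $a$ and $p$, and no zeros in $|z|\le1$. The entries of $B$ lie in $L[1,b]$, and $\deg Q\le q$. The orders $a,b,p\ge1$ and $q\ge0$ are known. The sequence $\varepsilon$ is i.i.d., with zero mean, covariance $R_\varepsilon$ and finite fourth moments. The parameter $\theta$ consists of the coefficients of $A$, $B$ and $P$.

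Put $M=QR_\varepsilon Q^*$, and assume that $M$ is positive definite on the unit circle. By spectral factorization, every such $M=M^*$ with entries in $L[-q,q]$ occurs. The systems $\omega=(A,B,P,M)$ form an open semialgebraic set $\Omega$. "Almost every system" refers to Lebesgue measure on $\Omega$.

Let $Y$ and $U$ be the sets of scalar outputs and inputs, and let $V=Y\cup U$. For $v,w\in V$ put $r_{vw}(\tau)=E\{v(t)w(t-\tau)\}$ and $\Phi_{vw}(z)=\sum_\tau r_{vw}(\tau)z^\tau$. Then
$$\Phi=T\Phi_uT^*,\qquad T=\begin{bmatrix}A^{-1}B\\ I\end{bmatrix},\qquad \Phi_u=P^{-1}M(P^*)^{-1}.\tag{2}$$

Agent $i\in\{1,\dots,N\}$ has sensors for a set $S_i\subset V$, and these sets cover $V$. For $v\in S_i$ it obtains $v^{(i)}(t)=v(t)+\xi^{(i)}_v(t)$ whenever an indicator $I^{(i)}_v(t)$ equals one. Each agent's noise vector is i.i.d. in time, with zero mean, finite fourth moments and unknown covariance. The noises of different agents, the sequence $\varepsilon$, and the family of indicators are independent.

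The *measurement graph* $H=(V,E)$ joins two signals when some $S_i$ contains both. We write $v\sim w$ if $v=w$ or $\{v,w\}\in E$. Assumption A4 of [1] says that $E$ contains all input-input and input-output pairs.

Put
$$\lambda=b+q+1,\qquad \mu=2(a+mp),\qquad \Pi_{u_k}=P_k,\qquad \Pi_{y_j}=A_jP_1\cdots P_m.$$
We shall see that, when $\Pi_v$ has simple zeros,
$$r_{vw}(\tau)=\sum_{\gamma:\ \Pi_v(\gamma)=0}R_\gamma(v,w)\gamma^{-\tau},\qquad \tau\ge\lambda,\tag{3}$$
where $R_\gamma=\lim_{z\to\gamma}(1-z/\gamma)\Phi(z)$. At a zero of $P_k$ this matrix has rank at most one. To complete it, we use the bipartite graph $\Gamma_k$ with left vertex set $Y\cup\{u_k\}$, right vertex set a copy of $V$, and an edge $(v,w)$ whenever $v\sim w$.

**First stage.** The following scheme runs for each $v\sim w$ and $\lambda\le\tau<\lambda+\mu$. Let $\mathcal N^*$ be the set of agents with $v,w\in S_i$. For $i\in\mathcal N^*$ put $\chi_i(t)=I_v^{(i)}(t)I_w^{(i)}(t-\tau)$ and $\nu_i(t)=\sum_{s=1}^t\chi_i(s)$. Such an agent keeps the estimate and time stamp
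$$\rho_i(t)=\rho_i(t-1)+\frac{\chi_i(t)}{\max\{1,\nu_i(t)\}}\big[v^{(i)}(t)w^{(i)}(t-\tau)-\rho_i(t-1)\big],\qquad s_i(t)=t.\tag{4}$$
Let $\mathcal N_i(t)$ consist of $i$ and the agents whose link to $i$ is active at time $t$. An agent $i\notin\mathcal N^*$ starts from $s_i(0)=0$ and performs the consensus step
$$s_i(t)=\max_{j\in\mathcal N_i(t)}s_j(t-1),\qquad \rho_i(t)=\sum_jc_{ij}(t)\rho_j(t-1).\tag{5}$$
The weights are nonnegative, sum to one, and are supported on the agents attaining the maximum. Preferring fresh information in this way is borrowed from distributed observers [9].

**Second stage.** Each agent applies the following steps to its current correlation estimates.

1. Find $P_k$ from the linear equations $P_k(z)r_{u_ku_k}(\tau)=0$, $\lambda+p\le\tau<\lambda+2p$, where $z$ shifts $\tau$. Then find $A_j$ from $\Pi_{y_j}(z)r_{y_jy_j}(\tau)=0$, $\lambda+mp+a\le\tau<\lambda+mp+2a$.
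2. For $v\sim w$, find the numbers $R_\gamma(v,w)$ from the first $\deg\Pi_v$ equations (3).
3. For each $k$ and each zero $\alpha$ of $P_k$, set $x_\alpha(u_k)=1$. Along a fixed spanning tree of $\Gamma_k$, use $R_\alpha(v,w)=x_\alpha(v)g_\alpha(w)$ to find, by successive divisions, $x_\alpha$ on the left vertices and $g_\alpha$ on the right vertices.
4. Find the real coefficients of row $j$ of $B$ by least squares from the equations
$$B_{jk}(\alpha)=A_j(\alpha)x_\alpha(y_j),\qquad \sum_{l=1}^mB_{jl}(1/\alpha)g_\alpha(u_l)=A_j(1/\alpha)g_\alpha(y_j),\tag{6}$$
taken over all $k$ and all zeros $\alpha$ of $P_k$.

The result is $\theta^{(i)}(t)$. If a step has no unique result, the previous estimate is kept. The amount of stored data and the size of these computations do not depend on $t$.

## III. CONVERGENCE ANALYSIS

For each estimated correlation we assume the following.

A1) Every agent is reachable from $\mathcal N^*$ in the directed communication graph.

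A2) There is $\kappa>1$ such that, almost surely, for all large $t$, every link is active at least once in $(t,\kappa t]$.

A3) For $i\in\mathcal N^*$, $\liminf_t\nu_i(t)/t>0$ almost surely.

*Remark 1:* A1 is the reachability assumption of [1]. A2 and A3 weaken its assumptions of bounded gaps between transmissions and between measurements.

Put $\ell_t=\log\log(t+16)$ and $\varphi_t=\sqrt{t\ell_t}$. The first lemma is a weighted form of a known type of maximal inequality; compare [10]. Below, $C$ denotes constants that may change from line to line.

**Lemma 1:** Let $D(t)$ be stationary martingale differences with respect to a stationary filtration, with $ED(t)^2=1$. Let $\chi(t)\in\{0,1\}$ be deterministic. There is a universal $C$ such that, for $x\ge10$,
$$P\Big\{\sup_t\varphi_t^{-1}\Big|\sum_{s\le t}\chi(s)D(s)\Big|>3x\Big\}\le C/x.$$

*Proof:* The sequence $h_t=\sqrt{t/\ell_t}$ is increasing, and $\sum_{s\le t}1/\varphi_s\le Ch_t$. Let $D'(t)$ be $D(t)1\{|D(t)|\le h_t\}$ minus its conditional mean, and let $D''=D-D'$. Then
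$$E\sum_t\frac{|D''(t)|}{\varphi_t}\le2E\Big\{|D(1)|\sum_{t:\,h_t<|D(1)|}\frac1{\varphi_t}\Big\}\le C.$$
So the contribution of $D''$ exceeds $x$ with probability at most $C/x$.

By the maximal ergodic theorem, outside an event of probability at most $1/x$, the predictable variance of $\sum_{s\le t}\chi(s)D'(s)$ is at most $xt$ for all $t$. Freedman's inequality [11] states that a martingale with increments bounded by $R$ reaches level $\eta$, while its predictable variance is at most $\sigma^2$, with probability at most $\exp\{-\eta^2/(2\sigma^2+2R\eta/3)\}$.

Apply it to both signs, up to each time $t=2^e$, with $R=2h_t$, $\sigma^2=xt$ and $\eta=x\varphi_t$. The probabilities sum to at most $2\sum_{e\ge0}\exp(-0.3x\ell_{2^e})\le C/x$. Since $\varphi_{2t}\le2\varphi_t$, the contribution of $D'$ is otherwise at most $2x$. ∎

**Theorem 1:** Let A1–A3 hold. Suppose that $\tau\ge1$, or that $\tau=0$, $v\ne w$ and the noises on $v$ and $w$ are uncorrelated. Then, for every agent, $\rho_i(t)-r_{vw}(\tau)$ is $O(\sqrt{\log\log t/t})$ almost surely and $O_P(t^{-1/2})$.

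*Proof:* a) Let $i\in\mathcal N^*$, and condition on the indicators. The sequence $X(t)=v^{(i)}(t)w^{(i)}(t-\tau)-r_{vw}(\tau)$ is stationary with zero mean. Let $\mathcal F_t$ be generated by $\varepsilon$ and the noises up to time $t$. Then
$$X(t)=\sum_{l\ge0}D_l(t),\qquad D_l(t)=E\{X(t)|\mathcal F_{t-l}\}-E\{X(t)|\mathcal F_{t-l-1}\}.$$
As in [12], form $X'(t)$ by replacing the driving variables at time $t-l$ with independent copies. Then $D_l(t)=E\{X(t)-X'(t)|\mathcal F_{t-l}\}$. Stability, the fourth moments and the Cauchy-Schwarz inequality give $\|D_l(t)\|_2\le C\varrho^l$ for some $\varrho<1$.

Apply Lemma 1 to each nonzero $D_l$, normalized, with $x=10\varrho^{-l/2}$. By the Borel-Cantelli lemma, the variables $\sup_t\varphi_t^{-1}|\sum_{s\le t}\chi_i(s)D_l(s)|$ are almost surely summable in $l$. Hence $Z_i(t)=\sum_{s\le t}\chi_i(s)X(s)$ is $O(\varphi_t)$. Doob's inequality, summed over $l$, also gives $\|\max_{s\le t}|Z_i(s)|\|_2\le C\sqrt t$. By (4), the error of agent $i$ equals $Z_i(t)/\nu_i(t)$ once $\nu_i(t)>0$.

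b) The stamps are nondecreasing. If there is a link from $j$ to $i$, then A2 gives $\liminf s_i(t)/t\ge\kappa^{-1}\liminf s_j(t)/t$. By A1, $\liminf s_i(t)/t>0$ for every agent.

Induction in (5) shows that, once $s_i(t)\ge1$, the value $\rho_i(t)$ is a convex combination of the values $\rho_j(s_i(t))$, $j\in\mathcal N^*$. Its error is therefore at most
$$\max_{j\in\mathcal N^*}\ \max_{s\le t}|Z_j(s)|\big/\nu_j(s_i(t)).$$
By A3, the denominators are eventually bounded below by a positive random multiple of $t$. Both claims follow. ∎

*Remark 2:* The first stage of [1] does not have this rate in general. Take $N\ge3$, constant weights $1/N$, and one measuring agent. In recursion (16) of [1], a common shift of the initial values is multiplied at each step by $1-1/(Nt)$, and so decays only like $t^{-1/N}$. Thus the bound $o(t^{-\delta})$ stated there cannot hold for all $\delta<1/2$.

We turn to the second stage, and replace A4 by the following condition.

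A4′) Each graph $\Gamma_k$ is connected.

A4′ holds if $E$ contains all input-output pairs, so it is implied by A4. It also holds if the outputs induce a connected subgraph of $H$ and every input is adjacent to some output. In particular, take any tree on the outputs and attach each input to any one output. This uses $n+m-1$ pairs, and can be realized by agents with two sensors each.

For a zero $\alpha$ of $P_k$, let $g_\alpha(w)=R_\alpha(u_k,w)$. Let $\mathcal D$ be the space of rows $D\in L[1,b]^m$ that solve the homogeneous form of (6):
$$D_k(\alpha)=0,\qquad\sum_lD_l(1/\alpha)g_\alpha(u_l)=0\qquad\text{for all }k\text{ and all zeros }\alpha\text{ of }P_k.\tag{7}$$
Our assumption on the system has three parts.

A5a) Each $\Pi_{y_j}$ has $a+mp$ distinct zeros.

A5b) $R_\alpha(v,w)\ne0$ whenever $P_k(\alpha)=0$, $v\in Y\cup\{u_k\}$ and $w\in V$. Also, $R_\beta(y_j,y_j)\ne0$ whenever $A_j(\beta)=0$.

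A5c) $\mathcal D=\{0\}$.

**Lemma 2:** Let A5a hold. Then:

(a) The expansion (3) is valid.

(b) For a zero $\alpha$ of $P_k$, we have $R_\alpha=x_\alpha g_\alpha^T$ with $x_\alpha(u_k)=1$. These vectors satisfy (6), and
$$g_\alpha(u_l)=-\frac{M_{kl}(\alpha)}{\alpha P_k'(\alpha)P_l(1/\alpha)}.\tag{8}$$

(c) $\dim\mathcal D\ge m(b-2p)$. For $D\in\mathcal D$, the entries of $D\Phi_u$ lie in $L[1+p-q,\,b+q-p]$.

*Proof:* (a) By (2), $\Pi_v\Phi_{vw}$ has no finite poles in $|z|\ge1$, and $\Phi_{vw}=O(z^{b+q})$ at infinity. Write $r_{vw}(\tau)=(2\pi\mathrm i)^{-1}\oint\Phi_{vw}(z)z^{-\tau-1}dz$ and move the contour from the unit circle to infinity. The residues give (3).

(b) Only row $k$ of $\Phi_u$ can be singular at $\alpha$. Thus $(1-z/\alpha)\Phi_u\to e_kg^T$, where $e_k$ is the $k$th unit vector and $g$ has the entries on the right of (8). Both $T$ and $T^*$ are analytic at $\alpha$. Hence $R_\alpha=x_\alpha g_\alpha^T$, with $x_\alpha=T(\alpha)e_k$ and $g_\alpha=T(1/\alpha)g$. The output rows of these two identities are (6).

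(c) Conjugate zeros give conjugate equations, so (7) imposes at most $2mp$ real conditions on $mb$ coefficients.

Apart from $0$ and $\infty$, the only possible poles of $D\Phi_u$ are simple poles at the points $\alpha$ and $1/\alpha$. Since $\Phi_u=\Phi_u^*$, the residues there are multiples of $D(\alpha)e_kg^T$ and $D(1/\alpha)ge_k^T$. They vanish by (7), so $D\Phi_u$ is a Laurent polynomial. Its range of powers follows because $\Phi_u$ is $O(z^{q-p})$ at infinity and $O(z^{p-q})$ at zero. ∎

**Lemma 3:** A5a and A5b hold for almost every system. If $b\le2p$, so does A5c.

*Proof:* A5a holds for almost every $(A,P)$. Fix such a pair.

Each number in A5b is a polynomial in the coefficients of $(B,M)$. To see that it is not the zero polynomial, we may evaluate it outside $\Omega$. Let all entries of $M$ equal one. Let column $k$ of $B$ have all entries equal to $z$, and let the other columns vanish. Then (6) and (8) show that $x_\alpha(y_j)$ and all entries of $g_\alpha$ are nonzero. Moreover, $\Phi_{y_jy_j}=1/(A_jA_j^*P_kP_k^*)$ has a pole at every zero of $A_j$.

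The coefficient matrix of (7) is polynomial in $M$. At $M=I$, the equations say that $D_k(z)/z$ vanishes at the $2p$ distinct points $\alpha$ and $1/\alpha$. Its degree is less than $b$, so $D=0$ if $b\le2p$. Some maximal minor is therefore a nonzero polynomial in $M$. Fubini's theorem completes the proof. ∎

We can now state the main convergence result.

**Theorem 2:** Let $b\le2p$, and let A1–A3 and A4′ hold. For every system satisfying A5a–A5c, and hence for almost every system, each agent satisfies
$$\|\theta^{(i)}(t)-\theta\|=O\Big(\sqrt{\frac{\log\log t}{t}}\Big)\ \text{ a.s.},\qquad \|\theta^{(i)}(t)-\theta\|=O_P(t^{-1/2}).\tag{9}$$

*Proof:* First apply the second stage to the true correlations.

By (3), $P_k$ solves the equations of Step 1. The difference $F\in L[1,p]$ of two solutions satisfies
$$\sum_\alpha F(\alpha)R_\alpha(u_k,u_k)\alpha^{-\tau}=0$$
for $p$ consecutive values of $\tau$. This is a nonsingular Vandermonde system, so A5b gives $F(\alpha)=0$ at all $p$ zeros. Since $F(0)=0$, we get $F=0$. The same argument applies to $A_j$, with the nonzero weights $R_\beta(y_j,y_j)\prod_kP_k(\beta)$.

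Step 2 solves nonsingular Vandermonde systems. Step 3 returns the vectors of Lemma 2(b), since the tree spans $\Gamma_k$ and no divisor vanishes. The true $B$ solves (6), and by A5c it is the unique least squares solution. Thus the output is $\theta$.

The operations used are the solution of full rank linear systems, the extraction of simple zeros, and division by nonzero numbers. The output does not depend on how the zeros are labeled. The second stage is therefore defined and smooth in a neighborhood of the true correlations, and (9) follows from Theorem 1. ∎

*Remark 3:* The range $p<b\le2p$ is a gain even under A4. If $b>p$, then $P_k(z)u_k(t-1)$ is a combination of the regressors of [1]. It is independent of all instruments older than $t-1-q$. With such instruments, the Yule-Walker solution set of [1] is not a single point.

*Remark 4:* Some restriction like A5a is unavoidable on sparse graphs. If all the $P_k$ coincide, each $\Phi_{vw}$ is described by a number of coefficients depending only on the orders. For large $n$ and $m$, a tree then cannot determine the $nmb$ coefficients of $B$.

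*Remark 5:* With reliable links, A2 allows transmissions only at the times $2^e$. Use weights in $\{0,1\}$. Before sending a value with stamp $s\ge1$, clip it to $[-s,s]$ and round it to a multiple of $1/s$. The added error is eventually $O(1/t)$. Thus (9) holds with $O(\log^2t)$ bits sent in total up to time $t$.

## IV. MINIMAL MEASUREMENT STRUCTURES

In this section the orders are arbitrary. The noises of different sensors are uncorrelated, with unknown variances. The *local correlations* are the numbers $r_{vw}(\tau)$ with $v\sim w$, except the values $r_{vv}(0)$, which are masked by noise. We call $H$ *identifying* if $\theta$ is a function of the local correlations on a subset of $\Omega$ of full measure.

By definition, this property is necessary for recovering almost every system from its local correlations. It is also sufficient for convergence at the rate (9).

**Theorem 3:** Let $H$ be identifying, and let A1–A3 hold for the local correlations with $0\le\tau<\lambda+\mu$. Run the first stage on these correlations. Then there is a second stage for which (9) holds for almost every system.

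*Proof:* Let $f(\omega)$ be the vector of these correlations. For two systems, $\Pi_v\tilde\Pi_v(\Phi_{vw}-\tilde\Phi_{vw})$ has no finite poles in $|z|\ge1$ and is $O(z^{\lambda+\mu-1})$ at infinity. So the difference of their correlations obeys a recursion of order at most $\mu$ for $\tau\ge\lambda+\mu$. Since $r_{vw}(-\tau)=r_{wv}(\tau)$, the vector $f$ determines all local correlations.

The map $f$ is smooth and rational, because correlations are obtained from Lyapunov equations. Let $r$ be the maximal rank of its differential, and let $\mathcal S$ be the closure of $f(\Omega)$. Then $\mathcal S$ is semialgebraic of dimension $r$. Such a set is locally a smooth $r$-dimensional manifold outside a closed semialgebraic subset of smaller dimension [13]. Consequently, on an open set $\Omega_0$ of full measure, $f$ is a submersion into this manifold part.

Suppose that two points of $\Omega_0$ have equal $f$ and different $\theta$. Choose neighborhoods $O,O'\subset\Omega_0$ of them with disjoint sets of values of $\theta$. Then $f(O)\cap f(O')$ is nonempty and open in $\mathcal S$. By Fubini's theorem, a submersion maps a subset of full measure onto a subset of full measure of its image. So every set of full measure contains points of $O$ and $O'$ with equal $f$. This contradicts the hypothesis. Using local sections of the submersion, we obtain
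$$\theta=\psi\circ f\ \text{ on }\Omega_0,\qquad \psi\text{ smooth on the open subset }f(\Omega_0)\text{ of }\mathcal S.\tag{10}$$

Given an estimate $\hat f$, take a nearest point of $\mathcal S$ and apply $\psi$ if it is defined there. That point is within $2\|\hat f-f(\omega)\|$ of $f(\omega)$. For $\omega\in\Omega_0$, Theorem 1 now gives (9). ∎

For the lower bounds, consider first order variations $\dot B=D$, $\dot M$, with $A$ and $P$ fixed. Call such a variation *invisible* if $D\ne0$ and $\dot\Phi_{vw}=0$ for all $v\sim w$. By (10), if $H$ is identifying, then almost every system has no invisible variation.

**Lemma 4:** Let $b>2p$, and put $d=2(b+q)$ and $\delta=(b-2p)/d$. Almost every system has an invisible variation in each of the following cases:

(a) $n+|E|<\delta nm$;

(b) $q\ge p$ and $4|E|+(2b+1)nm<\delta m^2$.

*Proof:* Assume A5a. Let $D$ range over the $n\times m$ matrices with rows in $\mathcal D$. By Lemma 2(c), this space has dimension at least $d\delta nm$. Put $F=D\Phi_u$. The entries of $F$ lie in $L[1+p-q,\,b+q-p]$. Those of $FB^*$ and $BF^*$ lie in $L[1+p-q-b,\,b+q-p-1]$. Both spaces have dimension at most $d$.

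If $\dot\Phi_u=\Delta$, then (2) gives
$$A\dot\Phi_{yu}=F+B\Delta,\qquad A\dot\Phi_{yy}A^*=(F+B\Delta)B^*+(FB^*)^*.\tag{11}$$

(a) Take $\Delta=0$. Each edge, and each output autospectrum, imposes at most $d$ linear conditions on $D$. Since $d(n+|E|)<d\delta nm$, there is a nonzero solution.

(b) We cancel most of $F$ by varying input cross-spectra that no agent observes. The hypothesis implies $2nb\le m$. Let $S$ consist of $2nb$ inputs of smallest degree in $H$. Their degrees sum to at most $4nb|E|/m$. Let $S'$ be the set of inputs outside $S$ having more than $nb$ neighbors in $S$. Then $|S'|\le4|E|/m$, and every input $l\notin S\cup S'$ has at least $nb$ non-neighbors in $S$.

For almost every $B$, any $nb$ of its columns form a basis of $L[1,b]^n$. Their multiples by $z^i$, $|i|\le q-p$, then span $L[1+p-q,\,b+q-p]^n$. Hence, for each $l\notin S\cup S'$, we can choose $\Delta_{kl}\in L[p-q,q-p]$, linearly in $D$, such that
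$$\sum_{k\in S,\ u_k\not\sim u_l}B_{\cdot k}\Delta_{kl}=-F_{\cdot l}.$$
Set $\Delta_{lk}=\Delta_{kl}^*$, and set all other entries to zero. The variation $\dot M=P\Delta P^*$ is admissible, since $\dot M=\dot M^*$ and its entries lie in $L[-q,q]$. Also, $\Delta$ vanishes on the diagonal and on all edges.

The columns of $F+B\Delta$ outside $S\cup S'$ are now zero. Require the remaining columns to vanish, and require $FB^*=0$. The number of linear conditions on $D$ is at most
$$dn\,(2nb+4|E|/m)+dn^2<d\delta nm.$$
A nonzero solution exists, and it is invisible by (11). ∎

**Theorem 4:** Let $e(n,m)$ be the least number of edges of an identifying graph.

(a) If $b\le2p$, then $e(n,m)=n+m-1$.

(b) If $b>2p$ and $q<p$, then $\delta nm/2\le e(n,m)\le nm$.

(c) If $b>2p$ and $q\ge p$, then $c\,m(n+m)\le e(n,m)\le nm+m(m-1)/2$, where $c>0$ depends only on the orders.

*Proof: Lower bounds.* We first use a sign change, as in [7]. If $H$ is disconnected, some $y_j$ and $u_k$ lie in different components. Change the signs of all signals in the component of $y_j$. This map preserves Lebesgue measure on $\Omega$ and all local correlations, but it negates $B_{jk}$. So an identifying graph is connected, and $|E|\ge n+m-1\ge n$.

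For $b>2p$, Lemma 4(a) then gives $2|E|\ge\delta nm$. If also $q\ge p$, Lemma 4(b) gives
$$\delta m^2\le4|E|+(2b+1)nm\le\big(4+2(2b+1)/\delta\big)|E|.$$
These are the three lower bounds.

*Upper bound in (a).* Use a tree satisfying A4′ and the proof of Theorem 2.

*Upper bound in (b).* Take all input-output pairs. Then A4′ holds, and Steps 1–3 need only A5a and A5b. By (8), they determine $A$, $P$, and $M_{kl}(\alpha)$ at all zeros $\alpha$ of $P_k$. They also determine $M_{kl}(1/\alpha')=M_{lk}(\alpha')$ at all zeros $\alpha'$ of $P_l$. These $2p$ points are distinct, and $z^qM_{kl}$ has degree at most $2q<2p$. So $M$ is determined, and with it $B=A\Phi_{yu}\Phi_u^{-1}$.

*Upper bound in (c).* Take all the pairs required by A4. Step 1 determines $A$ and $P$. The local correlations then give $B\Phi_u$, and give $\Phi_u$ up to a constant diagonal matrix $\Delta$. It suffices to show that, for almost every system, $\tilde B(\Phi_u+\Delta)=B\Phi_u$ implies $\tilde B=B$.

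Let $S=\{l:\Delta_{ll}\ne0\}$, and let $D$ be row $j$ of $B-\tilde B$. Since $D\Phi_u=\tilde B_{j\cdot}\Delta$, this row belongs to
$$\mathcal K_S=\{D\in L[1,b]^m:\ D\Phi_u\in L[1,b]^m,\ (D\Phi_u)_l=0\text{ for }l\notin S\}.$$
Consider first a diagonal $M$, with each $M_{ll}$ of exact degree $q$ and having no zero in common with $P_lP_l^*$. Then $D\in\mathcal K_S$ forces $D_l=P_lP_l^*C_l$, with $C_l\in L[1+q,b-q]$ and $C_l=0$ outside $S$. Hence
$$\dim\mathcal K_S\le|S|\max\{b-2q,0\}.$$
For fixed $P$, the space $\mathcal K_S$ is the kernel of a matrix depending polynomially on $M$. So this bound holds for almost every $M$.

If $D\ne0$, it follows that $S\ne\emptyset$ and $b>2q$. Moreover, $B_{jl}=D_l+(D\Phi_u)_l/\Delta_{ll}$ for $l\in S$. For fixed $(P,M)$, these $b|S|$ coefficients thus lie in the image of a smooth map of at most $(b-2q+1)|S|$ variables. Since $q\ge p\ge1$, this image has measure zero. There are finitely many choices of $j$ and $S$, and Fubini's theorem finishes the proof. ∎

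Finally, we show that the obstruction of Lemma 4 is not specific to correlation methods. In a *$K$-bit protocol*, the agents observe $t$ samples and take turns writing on a common board, which has at most $2^K$ possible final contents. Each message may depend on the writer's record, on the board, and on public or private randomness. An agent then estimates $\theta$ from its record and the board.

We use a result of Hadar, Liu, Polyanskiy and Shayevitz [14, eq. (10), Theorems 4 and 5]. Suppose that two parties hold vectors whose coordinate pairs are i.i.d. standard Gaussian with correlation $\rho$, and that they run a $K$-bit protocol. Then the joint law of the board and either party's vector has Kullback-Leibler divergence at most $\rho^2K$ from its law at $\rho=0$. By Pinsker's inequality, the total variation distance is at most $|\rho|\sqrt K$. The use of public randomness below also follows [14].

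**Theorem 5:** Let $b>2p$, and let condition (a) or (b) of Lemma 4 hold. Let $\varepsilon$ and the noises be Gaussian, with positive noise variances and no missed measurements. For almost every $\omega$ there are $c,C>0$ with the following property. For each $K\ge1$ there is a system $\omega_K$ within distance $C/\sqrt K$ of $\omega$ such that, for every $t$, every $K$-bit protocol and every agent's estimate $\hat\theta$,
$$\max_{\omega'\in\{\omega,\omega_K\}}P_{\omega'}\big\{\|\hat\theta-\theta(\omega')\|\ge c/\sqrt K\big\}\ge1/4.$$

*Proof:* Augment $f$ by the values $r_{vv}(0)$. The resulting rational map has constant rank near almost every $\omega$. By Lemma 4 and the constant rank theorem, there is a smooth curve $\omega(s)$ with $\omega(0)=\omega$ along which all $\Phi_{vw}$, $v\sim w$, are constant. For small $s$, it satisfies $\|\theta(\omega(s))-\theta(\omega)\|\ge c_1|s|$ with $c_1>0$.

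Let $\Sigma_s$ be the covariance of the stacked records, partitioned by agents. The diagonal blocks of $\Sigma_s-\Sigma_0$ vanish. The other blocks have operator norm at most $C|s|$, uniformly in $t$, because they are submatrices of a block Toeplitz matrix whose symbol is $O(s)$. Also, $\Sigma_0\succeq\sigma^2I$, where $\sigma^2$ is the least noise variance.

Put $J=N(N-1)/2$. Represent the records as a sum of independent Gaussian vectors $W^0+\sum_{i<j}W^{ij}$. The vector $W^0$ has covariance $\Sigma_0-\sigma^2I$. Under $\omega$, each $W^{ij}$ has covariance $(\sigma^2/J)I$. Under $\omega(s)$, the blocks $(i,j)$ and $(j,i)$ of $\Sigma_s-\Sigma_0$ are added to this covariance, which remains positive definite for small $s$.

Pass from $\omega$ to $\omega(s)$ by changing one $W^{ij}$ at a time. At that step, condition on all other summands and on all blocks of $W^{ij}$ except $i$ and $j$. These variables are independent of the two remaining blocks and have the same law before and after the change. Treating them as public leaves a protocol between two parties.

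By a singular value decomposition, local rotations and scaling turn the two blocks into independent standard pairs. Their correlations are zero before the change and at most $\rho=CJ|s|/\sigma^2$ after it. One party can produce such pairs from pairs of common correlation $0$ or $\rho$, respectively, by mixing in private noise. The quoted result therefore bounds the change in the law of any agent's record and the board by $\rho\sqrt K$ in total variation.

The sum over the $J$ steps is at most $1/2$ if $s=c_2/\sqrt K$ with $c_2$ small. Take $\omega_K=\omega(s)$ and $c=c_1c_2/2$. The open balls of radius $c/\sqrt K$ about the two parameters are disjoint, so the two error probabilities sum to at least $1/2$. ∎

Under the hypotheses of Theorem 5, accuracy of order $t^{-1/2}$ uniformly near $\omega$ thus requires order $t$ bits. Compare this with the $O(\log^2t)$ bits of Remark 5.

## V. CONCLUSION

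For almost every system with $b\le2p$, the quadratic measurement assumption of [1] can be replaced by a tree of $n+m-1$ pairs. No smaller graph is identifying. All agents then converge to the true parameters at the rate (9). For $b>2p$, order $nm$ pairs are necessary. If also $q\ge p$, the count required in [1] is optimal up to a constant factor.

The rates are asymptotic and assume noiseless links. Their constants depend on the system and can be large when poles are close. The general second stage of Theorem 3 is not claimed to be computationally efficient. The exact constants in Theorem 4(b) and (c), and a combinatorial description of all identifying graphs, remain open.
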